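# Tight Bounds on the Expected Convergence Rate for Arbitrary Adaptive Step Sizes in SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast Stochastic Gradient Descent (SGD) can converge on smooth strongly convex problems when its step sizes are arbitrary nonnegative scalars. They may depend on the objective, on the current stochastic gradient, and even on future samples. For dimension $d\ge3$ and condition number $\kappa\ge832$, we find the worst-case mean squared error after $T$ iterations, up to absolute constants, for every number $n$ of components and every moment assumption of order $p\ge2$ on the noise at the optimum. Under a variance bound alone, the dimension independent $1/T$ lower bound of Nguyen, Nguyen and van Dijk extends to all such step sizes. For bounded noise the rate is $\min\{1/T,\ \kappa\min\{n,d\}/T^2\}$, and the lower bound holds for every order of visiting the components. The matching upper bound does not use future samples.

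## 1 Introduction

Consider the stochastic optimization problem

$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},\tag{1}$$

where $F$ is strongly convex with minimizer $w_*$. When $\xi$ is uniform on $n$ values, this is the finite sum $F=\frac1n\sum_{i=1}^nf_i$. SGD [1] draws independent samples $\xi_t$ and computes

$$w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t),\qquad \eta_t\ge0.\tag{2}$$

We measure its performance by the expected convergence rate $Y_T=\mathbb E\|w_T-w_*\|^2$.

Nguyen, Nguyen and van Dijk [2] asked how small the best possible step sizes can make $Y_T$. Their lower bound has order $1/T$ and does not depend on $d$. They explicitly exclude step sizes computed from $\nabla f(w_t;\xi_t)$. This leaves out clipping, normalization, stochastic line search, AdaGrad-Norm [3] and stochastic Polyak steps [4]. Such rules reweight the samples, so the update is biased and the noise of one iteration can be made to cancel that of another.

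**Problem Statement and Contributions:** We seek the best rate of (2) with no restriction on how the $\eta_t$ are obtained.

1. We find this rate up to absolute constants in all problem parameters (Theorem 1). The lower bound allows the step sizes to be chosen after all samples have been seen. The upper bound uses only past and present samples.
2. For bounded noise our lower bound is deterministic (Theorem 2). It holds for every sequence of components and every sequence of step sizes, however long. It therefore covers all forms of shuffling and importance sampling. Its noise term exceeds the known bound for arbitrary permutations [5], which requires a constant step size, by a factor $\min\{n,d\}$.
3. The upper bound rests on a vector balancing result (Lemma 4). Any bounded i.i.d. centered random walk can be kept at bounded variance in every direction, for all time, by online weights in $[1/2,3/2]$.
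4. For finite sums under a variance bound, the optimal rate is attained by a simple rule that stores one counter per component and needs no oracle (Theorem 3).

**Outline:** Section 2 gives the assumptions and the known bounds. Section 3 defines the classes of step size rules, states the main result, and discusses its consequences. Sections 4 and 5 describe the hard problems and the optimal rules. Section 6 concludes. All proofs are in the supplementary material.

## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Upper Bounds for Smooth Convex Components

**Assumption 1 ($\mu$-strongly convex).** $F$ is $\mu$-strongly convex and $\mathbb E[\nabla f(w;\xi)]=\nabla F(w)$.

**Assumption 2 (convex and $L$-smooth).** Every $f(\cdot;\xi)$ is convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 3 (noise at the optimum).** For given $p\in[2,\infty]$ and $\sigma>0$,

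$$\big(\mathbb E\|\nabla f(w_*;\xi)\|^p\big)^{1/p}\le\sigma.$$

For $p=\infty$ this means that $\|\nabla f(w_*;\xi)\|\le\sigma$ almost surely.

The case $p=2$ is the setting of [2], whose noise parameter is $N=2\sigma^2$. In that setting, diminishing step sizes give $Y_T=O(\sigma^2/(\mu^2T))$ for large $T$ [6, 7].

Finite sums admit faster methods. Random reshuffling attains $\kappa n\sigma^2/(\mu^2T^2)$, up to logarithms, after sufficiently many epochs [8]. Carefully chosen permutations replace the factor $n$ by the square of a vector balancing constant [9, 5]. Variance reduction changes the direction of the update and converges linearly [10].

### 2.2 Lower Bounds for Oracles and for Step Sizes

Information-theoretic lower bounds [11, 12] apply to general algorithms, but they rely on the algorithm not knowing $w_*$. They do not cover step sizes that are tuned to the problem or that use exact values of $F$, as in [13].

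Lower bounds specific to (2) restrict the step sizes. The recurrence for $Y_t$ in [2] treats $\eta_t$ as nonrandom. For arbitrary permutations and a constant step size, Rajput, Lee and Papailiopoulos [14] proved a bound of order $1/(nT^2)$. Cha, Lee and Yun [5] improved this to $L\sigma^2/(\mu^2T^2)$ for the function gap. Their hard problem has noise bounded at every point, whereas we follow [2, 8] and bound it only at $w_*$.

## 3 Framework for Arbitrary Step Sizes

Fix $n\in\{2,3,\dots\}\cup\{\infty\}$ and $R>0$. Let $\mathcal F$ consist of the problems in $\mathbb R^d$ that satisfy Assumptions 1–3, each with a starting point such that $\|w_0-w_*\|\le R$. If $n<\infty$, we require $\xi$ to be uniform on at most $n$ values. If $n=\infty$, its distribution is arbitrary.

We consider two classes of rules.

- In $\mathcal A_{adapt}$, the step size $\eta_t\ge0$ is any measurable function of the problem and of $\xi_0,\dots,\xi_t$.
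- In $\mathcal A_{clair}$, the *clairvoyant* rules, it is any measurable function of the problem and of $\xi_0,\dots,\xi_{T-1}$.

Both classes contain the extended SGD of [2]. As in that paper, the rule is chosen after the problem:

$$\gamma_T(\mathcal F,\mathcal A)=\sup_{F\in\mathcal F}\ \inf_{A\in\mathcal A}\ Y_T(F,A).$$

Define

$$\bar n=\min\{n,T/\kappa\},\qquad D=\bar n^{2/p}\min\{\bar n,d\}^{1-2/p},$$

$$\mathcal E(a)=R^2e^{-aT/\kappa}+\min\Big\{R^2,\ \frac{\sigma^2}{\mu^2}\cdot\frac{\kappa D}{T^2}\Big\}.\tag{3}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge3$, $\kappa\ge832$, $T\ge1$, and all $n,p,\sigma,R$ as above,*

$$c\,\mathcal E(C)\ \le\ \gamma_T(\mathcal F,\mathcal A_{clair})\ \le\ \gamma_T(\mathcal F,\mathcal A_{adapt})\ \le\ C\,\mathcal E(c).$$

*The upper bound holds for all $d\ge1$ and $\kappa\ge1$.*

The factor $\kappa D/T^2$ specializes as follows.

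| Setting | $\kappa D/T^2$ |
|---|---|
| $n=\infty$, $p=2$ | $1/T$ |
| $n=\infty$, any $p$ | $T^{-1}\min\{1,\ \kappa d/T\}^{1-2/p}$ |
| $n<\infty$, $p=2$ | $\min\{1/T,\ \kappa n/T^2\}$ |
| any $n$, $p=\infty$ | $\min\{1/T,\ \kappa\min\{n,d\}/T^2\}$ |

We draw four conclusions.

1. On the class studied in [2], no step size rule improves the worst-case noise term of a diminishing schedule by more than a constant factor. Our constant is much larger than the factor 32 of [2], and in this case our hard problem depends on $T$.
2. This independence of the dimension is special to $p=2$. For $n=\infty$ and any $p>2$, the $1/T$ law lasts until $T\asymp\kappa d$. After that, adaptive step sizes are polynomially faster.
3. In the worst case, seeing future samples improves only the constants.
4. Step sizes cannot replace variance reduction. Even with two components, the worst-case error decays no faster than $1/T^2$.

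## 4 Lower Bound for Clairvoyant SGD

Choose an even $n_0\ge2$ and an integer $1\le m\le\min\{n_0,d-2\}$. Set

$$\varepsilon=\frac{32}{\kappa}\le\frac1{26},\qquad M=\Big(\frac{n_0}{m}\Big)^{1/p},\qquad \beta=\frac M{n_0},\qquad b=\beta\sqrt m\le1.$$

For $x=(y,u,z)\in\mathbb R\times\mathbb R^m\times\mathbb R$, write $q=(y,u)$ and $v=\sqrt\varepsilon\,z$. Let

$$P(q,v)=15\operatorname{dist}^2\big((q,v),\mathcal K\big),\qquad \mathcal K=\{(q,v):\|q\|\le2v\}.$$

For $i=1,\dots,n_0$, put $a_i=(-1)^i$. Let $e_i$ be the $i$-th unit vector of $\mathbb R^m$ if $i\le m$, and let $e_i=0$ otherwise. Define

$$H_i(x)=a_iy+\tfrac12(y+a_iv)^2+\tfrac12\|u\|^2+\langle Me_i-\beta\mathbf 1,u\rangle+P(q,v).\tag{4}$$

With $L_0=L/32$ and $r=\sigma/(3L_0)$, the components and the starting point are

$$f_i(w)=L_0r^2H_i(w/r),\qquad w_0=(0,0,R).\tag{5}$$

If $d>m+2$, we add $L_0/2$ times the squared norm of the remaining coordinates. These coordinates start at zero and stay there.

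The construction has three parts. The coordinate $v$ has small curvature, and $P$ pushes it away from the optimum unless $u$ is small. Next, each small coordinate $u_j$ drifts upward until component $j$ is used, so keeping $u$ small consumes many iterations. Finally, a very long step could make $v$ negative, but such a step also displaces $y$, and bringing $y$ back pushes $v$ up again.

**Proposition 1.** *Problem (5) satisfies Assumptions 1–3 and has $w_*=0$. For all indices $i_0,\dots,i_{T-1}$ and all step sizes $\eta_0,\dots,\eta_{T-1}\ge0$, the following hold.*

*(a) $\|w_T\|^2\ge cR^2e^{-CT/\kappa}$.*

*(b) If $n_0\le2T/\kappa$ and at most $2Tm/n_0$ iterations have $i_t\le m$, then*

$$\|w_T\|^2\ge c\min\Big\{R^2,\ \frac{\kappa M^2m\,\sigma^2}{\mu^2T^2}\Big\}.$$

*(c) If all $\eta_t\le1/(6\mu)$, then (a) and (b) also hold for every convex combination of $w_0,\dots,w_T$.*

For bounded noise, the condition on the indices can be made automatic.

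**Theorem 2.** *Let $d\ge3$, $\kappa\ge832$ and $p=\infty$, so that $D=\min\{n,d,T/\kappa\}$. There is a finite sum in $\mathcal F$ such that*

$$\|w_T-w_*\|^2\ge c\,\mathcal E(C)$$

*for every sequence of components and every sequence of nonnegative step sizes. A single problem serves all $T\ge\kappa\min\{n,d\}$. If all $\eta_t\le1/(6\mu)$, the bound also holds for every convex combination of the iterates.*

For example, take an even $n\le d$, run $K\ge\kappa$ epochs so that $T=nK$, and let $R$ be large. The hard problem then has exactly $n$ components, and the error is at least $c\kappa\sigma^2/(\mu^2nK^2)$. Up to logarithms, this is the rate of random reshuffling [8]. No choice of order and step sizes improves on it.

## 5 Upper Bound for Adaptive SGD

We use step sizes $\eta_t=\eta\,\theta_t$, where $\eta$ is a base step and $\theta_t$ is a weight. Write $g_t^*=\nabla f(w_*;\xi_t)$.

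A *$(V,W)$-weighting* consists of weights $\theta_t\in[1/2,3/2]$ and vectors $\nu_t$, both functions of $\xi_0,\dots,\xi_t$, such that for all $t$,

$$\mathbb E[\nu_t\mid\xi_0,\dots,\xi_{t-1}]=0,\qquad \mathbb E\|\nu_t\|^2\le W,\qquad \mathbb E\|U_t\|^2\le V,$$

where $U_t=\sum_{s<t}(\theta_sg_s^*-\nu_s)$. Thus the weighted noise splits into a martingale part and a part that does not accumulate.

The base step follows a schedule in stages. Let $\tau_j=\lfloor T/2^{j+1}\rfloor$, and let $J$ be the largest $j\ge1$ with $\tau_j\ge72\kappa$. If there is no such $j$, all step sizes are zero.

> **Algorithm 1: Weighted SGD**
>
> 1. Run $T-\sum_{j=1}^J\tau_j$ iterations with base step $1/(6L)$.
> 2. For $j=J,J-1,\dots,1$, run $\tau_j$ iterations with base step $12/(\mu\tau_j)$.
>
> The weighting is restarted at the beginning of each stage.

**Proposition 2.** *With a $(V,W)$-weighting, Algorithm 1 achieves*

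$$Y_T\le C\Big(R^2e^{-cT/\kappa}+\frac{\kappa V+TW}{\mu^2T^2}\Big).$$

To prove Theorem 1 we construct a weighting with $V+(T/\kappa)W\le CD\sigma^2$. In general it uses $g_t^*$ and its distribution. The definition of $\gamma_T$ permits this, but the resulting rule is not a practical method.

For finite sums there is an explicit rule that sees only the sampled indices. Within each stage, set

$$Q_i(t)=\frac tn-\sum_{s<t}\theta_s\mathbb 1\{i_s=i\},\qquad \theta_t=\begin{cases}3/2&\text{if }Q_{i_t}(t)>0,\\ 1/2&\text{otherwise.}\end{cases}\tag{6}$$

A component gets the longer step when it has so far received less than its share.

**Theorem 3.** *Consider a sum of $n\ge2$ components satisfying Assumptions 1–3, sampled with replacement. Run Algorithm 1 with the weights (6) if $n\le T/\kappa$, and with $\theta_t=1$ otherwise. Then*

$$Y_T\le C\Big(R^2e^{-cT/\kappa}+\frac{\sigma^2}{\mu^2}\min\Big\{\frac1T,\frac{\kappa n}{T^2}\Big\}\Big).$$

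This noise term matches the one in Theorem 1 whenever $p=2$ or $\bar n\le d$.

## 6 Conclusion

We have determined the worst-case rate of SGD over all nonnegative scalar step sizes, for $d\ge3$ and $\kappa\ge832$. Adaptive step sizes can cancel noise between iterations, and the quantity $D$ in (3) measures how much of it remains. The lower bound does not cover negative step sizes, mini-batches, momentum or coordinate-wise step sizes. We have not optimized the constants.

# Supplementary Material

We write $\operatorname{clip}_\ell(s)$ for the point of $[-\ell,\ell]$ nearest to $s$, and $s_+=\max\{s,0\}$.

## A Proof of the Lower Bounds

### A.1 Properties of the Construction

Half the squared distance to a closed convex set is convex and 1-smooth. Hence $P$ is convex and 30-smooth, and each $H_i$ is convex and 32-smooth in $x$. The average of the $H_i$ is

$$\tfrac12\big(y^2+\|u\|^2+\varepsilon z^2\big)+P,$$

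which is $\varepsilon$-strongly convex and is minimized at $0$. Moreover,

$$\|\nabla H_i(0)\|\le1+M\,\mathbb 1\{i\le m\}+b,$$

and the right side has $L^p$ norm at most 3 for uniform $i$. Since $\varepsilon L_0=\mu$ and $3L_0r=\sigma$, problem (5) satisfies Assumptions 1–3.

Put $\omega=-\partial_vP$. Projecting onto $\mathcal K$ gives

$$\nabla_{(q,v)}P=\begin{cases}0&\text{if }\|q\|\le2v,\\ 30\,(q,v)&\text{if }v\le-2\|q\|,\\ 6(\|q\|-2v)\,(q/\|q\|,\,-2)&\text{otherwise.}\end{cases}$$

In all three cases there is an $\alpha\in[0,30]$ with

$$\nabla_qP=\alpha q,\qquad \alpha\|q\|\le\frac\omega2,\qquad \|q\|\le\frac\omega{12}+2v.\tag{7}$$

In particular, $\omega\ge0$.

We work with $x=w/r$ and the rescaled step $\eta=L_0\eta_t$. Primes denote values after one step. For component $i$, with $a=a_i$,

$$\begin{aligned}y'&=y-\eta\,(a+y+av+\alpha y),\\ u'&=u+\eta\,\big(\beta\mathbf 1-(1+\alpha)u\big)-\eta Me_i,\\ v'&=v-\varepsilon\eta\,(ay+v-\omega).\end{aligned}\tag{8}$$

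### A.2 A Barrier for Steps of Any Length

Define

$$\psi(y)=\max_{|s|\le1}\big(sy-\tfrac12s^2\big),\qquad B=v+\varepsilon\psi(y).$$

We have $0\le\psi(y)\le\min\{|y|,y^2/2\}$. Consequently

$$v\le B\le\sqrt{2\varepsilon}\,\|x\|.\tag{9}$$

**Lemma 1.** *If $B>0$, then for every component and every $\eta\ge0$,*

$$B'\ge B+\varepsilon\eta\,(\omega/4-8v_+),\tag{10}$$

$$B'\ge B-\varepsilon\min\{61B^2,\,13B\}.\tag{11}$$

*In particular, $B'\ge B/2>0$.*

*Proof.* For $\tau\in[-1,1]$, take $s=-a\tau$ in the definition of $\psi(y')$. By (8) and the bound $\alpha|y|\le\omega/2$,

$$B'\ge v+\varepsilon\big(sy-\tfrac12s^2\big)+\varepsilon\eta\Big[\frac\omega2+\tau-(1-\tau)(ay+v)\Big].\tag{12}$$

First choose $s=\operatorname{clip}_1(y)$. The first two terms of (12) then sum to $B$, and $|\tau|\le|y|$. By (7), the bracket is at least

$$\omega/2-3|y|-2v_+\ \ge\ \omega/4-8v_+.$$

This proves (10). It also proves (11) when $\omega\ge32v_+$.

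Otherwise $v>0$ and $\omega<32v$, so (7) gives $|y|\le5v$. Choose $\tau=\min\{1,6v\}$. Since $ay+v\le6v$, the bracket in (12) is nonnegative. Therefore

$$B-B'\le\varepsilon\big(\psi(y)+\tau|y|+\tfrac12\tau^2\big)\le\varepsilon\min\{61v^2,\,13v\}.$$

Now use $v\le B$. The last claim follows from $\varepsilon\le1/26$. ∎

### A.3 Counting the Useful Iterations

Fix a level $0<\zeta\le b/2000$ and put

$$\ell=\frac{32\zeta}{\sqrt m},\qquad A=\frac{32\varepsilon\zeta}{m\beta},\qquad S(u)=\sum_{j=1}^m\operatorname{clip}_\ell(u_j).$$

**Lemma 2.** *If $0<B\le\zeta$, then for every component $i$ and every $\eta\ge0$,*

$$B'+AS(u')\ \ge\ B+AS(u)-2A\ell\,\mathbb 1\{i\le m\}.$$

*Proof.* Let $\tilde u=u+\eta(\beta\mathbf 1-(1+\alpha)u)$. It equals $u'$ if $i>m$, and otherwise it differs from $u'$ in at most one coordinate. Hence $S(u')\ge S(\tilde u)-2\ell\,\mathbb 1\{i\le m\}$. With $\Delta S=S(\tilde u)-S(u)$, it suffices to show that $B'-B+A\Delta S\ge0$.

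If $u_j\le\ell$, then $(1+\alpha)u_j\le31\ell\le\beta/2$, so $\tilde u_j\ge u_j+\eta\beta/2$. Such a coordinate contributes a nonnegative amount to $\Delta S$. If $|u_j|\le\ell/2$, it contributes at least $\frac12\min\{\eta\beta,\ell\}$.

A coordinate with $u_j>\ell$ loses at most $\min\{2\ell,\ \eta(1+\alpha)u_j\}$. By (7) and $v\le\zeta$, the total loss from these coordinates is at most

$$\eta\sqrt m\,(1+\alpha)\|u\|\le\eta\sqrt m\,(\omega+2\zeta).\tag{13}$$

*Case 1: $\omega\ge64\zeta$.* By (10), $B'-B\ge\varepsilon\eta\omega/8$. By (13),

$$-A\Delta S\le\frac{64\zeta}{b}\,\varepsilon\eta\omega\le\frac{\varepsilon\eta\omega}8.$$

In the remaining cases $\omega<64\zeta$, so (7) gives $\|u\|\le8\zeta=\ell\sqrt m/4$. Thus at least $3m/4$ coordinates have $|u_j|\le\ell/2$, and at most $m/16$ have $u_j>\ell$.

*Case 2: $\omega<64\zeta$ and $\eta\beta\le\ell$.* By (13) and $66\zeta\le b/8$,

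$$\Delta S\ge\tfrac38m\eta\beta-66\,\eta\sqrt m\,\zeta\ge\tfrac14m\eta\beta.$$

Hence $A\Delta S\ge8\varepsilon\eta\zeta$, which is at least $B-B'$ by (10).

*Case 3: $\omega<64\zeta$ and $\eta\beta>\ell$.* Here

$$\Delta S\ge\tfrac38m\ell-2\ell\cdot\tfrac m{16}=\tfrac14m\ell.$$

Hence $A\Delta S\ge256\,\varepsilon\zeta^2/b$. This is at least $B-B'$ by (11), because $b\le1$. ∎

### A.4 Proof of Proposition 1

Initially $B_0=\sqrt\varepsilon R/r>0$. By Lemma 1, $B_t\ge(1-13\varepsilon)^tB_0$ for all $t$. By (9),

$$\|w_t\|^2\ge\frac{r^2B_t^2}{2\varepsilon}.\tag{14}$$

These two bounds prove (a).

For (b), let $k$ be the number of iterations with $i_t\le m$, and set

$$\zeta=\min\Big\{B_0,\ \frac{M\sqrt m}{25000\,\varepsilon T}\Big\}.$$

Since $n_0\le\varepsilon T\le T$, we have $\zeta\le b/2000$ and $k+m\le3Tm/n_0$.

We claim that $B_t\ge\zeta/4$ for all $t\le T$. Suppose $B_t<\zeta$, and let $s<t$ be the last time with $B_s\ge\zeta$. Lemma 1 gives $B_{s+1}\ge\zeta/2$. Lemma 2 applies to iterations $s+1,\dots,t-1$. Summing it and using $|S|\le m\ell$ gives

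$$B_{s+1}-B_t\le2A\ell\,(k+m)=\frac{2048\,\varepsilon\zeta^2(k+m)}{mb}\le\frac{6144\,\varepsilon T\zeta^2}{M\sqrt m}\le\frac\zeta4.$$

This proves the claim. Part (b) now follows from (14), because

$$\frac{r^2B_0^2}{\varepsilon}=R^2,\qquad \frac{r^2}{\varepsilon^3}=\frac{\kappa\sigma^2}{288\,\mu^2}.$$

For (c), the assumption reads $\varepsilon\eta\le1/6$. Suppose $v>0$. By (7),

$$ay+v-\omega\le3v-\tfrac{11}{12}\omega.$$

If $|y|\ge3v$, then $\omega\ge12v$, and so $v'\ge v$. Otherwise $B\le3v/2$ and $v'\ge v/2\ge B/3$. Since $v_0=B_0$, induction gives $v_t\ge\frac13\min_{s\le T}B_s$ for all $t\le T$.

This inequality is linear in the iterate, so it holds for every convex combination of the iterates. We conclude as before, using $\|x\|\ge v/\sqrt\varepsilon$ in place of (9). ∎

### A.5 Proof of the Lower Bound in Theorem 1 and of Theorem 2

If $T<\kappa$, take $n_0=2$ and $m=1$. Proposition 1(a) gives an error of at least $cR^2$, which suffices for both theorems. Assume from now on that $T\ge\kappa$, so that $\bar n\ge1$.

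For Theorem 1, take

$$n_0=\max\{2,\,2\lfloor\bar n/2\rfloor\},\qquad m=\min\{n_0,\,d-2\}.$$

Then $\bar n/2\le n_0\le\min\{n,2T/\kappa\}$ and $m\ge\min\{\bar n,d\}/3$. Therefore

$$M^2m=n_0^{2/p}m^{1-2/p}\ge D/3.$$

The number of iterations with $i_t\le m$ has mean $Tm/n_0$. By Markov's inequality, the condition of Proposition 1(b) holds with probability at least $1/2$. On that event the conclusion holds for all step sizes at once, and hence for every clairvoyant rule. Combining (a) and (b) gives $Y_T\ge c\,\mathcal E(C)$.

For Theorem 2, we have $M=1$. Take

$$n_0=\max\{2,\,2\lfloor D/2\rfloor\},\qquad m=\min\{n_0,\,d-2\}.$$

Then $n_0\le\min\{n,d,2T/\kappa\}$ and $m\ge n_0/2\ge D/4$. Thus $2Tm/n_0\ge T$, and Proposition 1(b) applies to every index sequence. Once $T\ge\kappa\min\{n,d\}$, the parameters $n_0$ and $m$ do not depend on $T$. The statement about convex combinations follows from Proposition 1(c). ∎

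## B Proof of the Upper Bounds

### B.1 Proof of Proposition 2

Consider one stage, of length $\tau$ and with base step $\eta\le1/(6L)$. Then $\eta/2\le\eta_t\le3\eta/2\le1/(4L)$. Put

$$x_t=w_t-w_*,\qquad \tilde x_t=x_t+\eta U_t,\qquad \Delta_t=\nabla f(w_t;\xi_t)-g_t^*.$$

These satisfy $\tilde x_{t+1}=\tilde x_t-\eta_t\Delta_t-\eta\nu_t$.

A convex $L$-smooth function has a co-coercive gradient [15, Theorem 2.1.5], which means $\|\Delta_t\|^2\le L\langle\Delta_t,x_t\rangle$. Also,

$$2|\langle\Delta_t,\eta U_t\rangle|\le\frac{\|\Delta_t\|^2}{2L}+2L\eta^2\|U_t\|^2.$$

Expanding the square and using $\|\eta_t\Delta_t+\eta\nu_t\|^2\le2\eta_t^2\|\Delta_t\|^2+2\eta^2\|\nu_t\|^2$, we obtain

$$\|\tilde x_{t+1}\|^2\le\|\tilde x_t\|^2-\eta_t\langle\Delta_t,x_t\rangle+3L\eta^3\|U_t\|^2-2\eta\langle\nu_t,\tilde x_t\rangle+2\eta^2\|\nu_t\|^2.$$

Since $\langle\Delta_t,x_t\rangle\ge0$ for every sample, we may replace $\eta_t$ by $\eta/2$ before taking expectations. The term $\langle\nu_t,\tilde x_t\rangle$ has mean zero. Strong convexity gives

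$$\mathbb E\langle\Delta_t,x_t\rangle\ge\mu\,\mathbb E\|x_t\|^2\ge\tfrac\mu2\,\mathbb E\|\tilde x_t\|^2-\mu\eta^2V.$$

Hence

$$\mathbb E\|\tilde x_{t+1}\|^2\le(1-\mu\eta/4)\,\mathbb E\|\tilde x_t\|^2+\tfrac72L\eta^3V+2\eta^2W.$$

Unrolling this recurrence and returning to $x_\tau$ yields

$$\mathbb E\|x_\tau\|^2\le2e^{-\mu\eta\tau/4}\,\mathbb E\|x_0\|^2+30\kappa\eta^2V+16\eta W/\mu.\tag{15}$$

We now combine the stages. If $J$ does not exist, then $T\le300\kappa$ and the bound $Y_T\le R^2$ suffices. Otherwise let $G=(\kappa V+TW)/(\mu^2T^2)$.

In stage $j$, the first coefficient in (15) is $2e^{-3}\le1/8$. The base step is at most $C2^j/(\mu T)$, so the other two terms total at most $C4^jG$.

The initial stage has length at least $T/2$, so its first coefficient is at most $2e^{-T/(48\kappa)}$. By maximality of $J$, its base step is at most $C2^J/(\mu T)$. Therefore

$$Y_T\le2R^2e^{-T/(48\kappa)}+CG\Big(4^J8^{-J}+\sum_{j=1}^J4^j8^{1-j}\Big),$$

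and the last factor is bounded. ∎

### B.2 Proof of Theorem 3

The weights $\theta_t=1$, with $\nu_t=g_t^*$, form a $(0,\sigma^2)$-weighting. By Proposition 2, it remains to show that (6), with $\nu_t=0$, is a $(400n\sigma^2,0)$-weighting.

Fix $i$. Write $Q=Q_i(t)$ and let $X$ be its increment. Conditionally on the past, $\mathbb EX=-1/(2n)$ if $Q>0$, and $\mathbb EX=1/(2n)$ otherwise. Also $|X|\le3/2$ and $\mathbb EX^2\le3/n$. Taylor's theorem and the inequality $|\sinh|\ge\cosh-1$ give

$$\begin{aligned}\mathbb E\cosh\frac{Q+X}{10}&\le\cosh\frac Q{10}-\frac{|\sinh(Q/10)|}{20n}+\frac{3e^{0.15}}{200n}\cosh\frac Q{10}\\&\le\Big(1-\frac1{40n}\Big)\cosh\frac Q{10}+\frac1{20n}.\end{aligned}$$

By induction, $\mathbb E\cosh(Q_i(t)/10)\le2$, and so $\mathbb EQ_i(t)^2\le200$.

Let $G_i=\nabla f_i(w_*)$. Since $\sum_iG_i=0$, we have $U_t=-\sum_iQ_i(t)G_i$. The counters are exchangeable, so

$$\mathbb E\|U_t\|^2=\big(\mathbb EQ_1^2-\mathbb EQ_1Q_2\big)\sum_i\|G_i\|^2\le400n\sigma^2.\qquad∎$$

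### B.3 Balancing a Random Walk with Bounded Weights

We use two standard facts [16, Theorems 3.20 and 5.6]. Let $g$ be a standard Gaussian vector, and let $\Phi$ be $K$-Lipschitz with $\mathbb E\Phi(g)=0$. Then

$$\mathbb E\Phi(g)^2\le\mathbb E\|\nabla\Phi(g)\|^2,\qquad \Pr\big(|\Phi(g)|\ge s\big)\le2e^{-s^2/(2K^2)}.\tag{16}$$

We first cancel Gaussian inputs.

**Lemma 3.** *Let $\phi_0,\phi_1,\dots$ be fixed vectors of norm at most 1, and let $g_0,g_1,\dots$ be independent $\mathcal N(0,1)$ variables. There are functions $h_t$ of $\phi_0,\dots,\phi_t$ and $g_0,\dots,g_{t-1}$, with $|h_t|\le1/16$, such that for all $t$ and all unit vectors $e$,*

$$\mathbb E\Big\langle e,\ \sum_{s<t}(g_s+h_s)\phi_s\Big\rangle^2\le C.$$

*Proof.* For $\lambda\ge1$, consider the linear filter that maps an input sequence $o$ to an output sequence $k$ by

$$Z_0=0,\qquad k_t=\langle Z_t,\phi_t\rangle/\lambda,\qquad Z_{t+1}=Z_t+(o_t-k_t)\phi_t.$$

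Since $\|\phi_t\|^2\le\lambda$,

$$\|Z_{t+1}\|^2-\|Z_t\|^2\le2\lambda k_t(o_t-k_t)+\lambda(o_t-k_t)^2=\lambda(o_t^2-k_t^2).$$

Summing gives

$$\frac{\|Z_t\|^2}\lambda+\sum_{s<t}k_s^2\le\sum_{s<t}o_s^2.\tag{17}$$

So the linear maps $o\mapsto k$, $o\mapsto Z_t$ and $o\mapsto k_t$ have Euclidean operator norms at most $1$, $\lambda^{1/2}$ and $\lambda^{-1/2}$, respectively.

The output of one filter is unbounded. We therefore clip it and pass the excess to another filter. Put $o^0=g$. For $j\ge1$, let filter $j$ have input $o^{j-1}$, state $Z^j$, output $k^j$ and parameter $\lambda_j=256\cdot8^j$. With $\ell_j=2^{-j}/16$, define

$$o_t^j=k_t^j-\operatorname{clip}_{\ell_j}(k_t^j),\qquad h_t=-\sum_{j\ge1}\operatorname{clip}_{\ell_j}(k_t^j).$$

Then $|h_t|\le1/16$, and $h_t$ depends only on the stated variables. By induction on $j$, we have $Z_t^j=0$ and $k_t^j=o_t^j=0$ for $t<j$, so all sums over $j$ are finite. Telescoping gives $\sum_j(o_s^{j-1}-k_s^j)=g_s+h_s$. Hence

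$$\sum_{s<t}(g_s+h_s)\phi_s=\sum_{j\ge1}Z_t^j.\tag{18}$$

The maps $g\mapsto k^j$ and $g\mapsto o^j$ are compositions of odd 1-Lipschitz maps. In particular, each $k_s^j$ has mean zero. It is also $\lambda_j^{-1/2}$-Lipschitz in $g$, so (16) gives

$$\Pr\big(|k_s^j|\ge\ell_j\big)\le\delta_j:=2\exp(-2^{j-1}).$$

By (17), $\langle e,Z_t^{j+1}\rangle=\sum_{s<t}c_so_s^j$ for deterministic coefficients with $\sum_sc_s^2\le\lambda_{j+1}$. This is an odd Lipschitz function of $g$.

Let $j\ge1$. If $|k_s^j|<\ell_j$ at some value of $g$, then $o_s^j$ vanishes in a neighborhood of that value. So, wherever the gradient exists,

$$\big\|\nabla_g\langle e,Z_t^{j+1}\rangle\big\|^2\le\sum_{s<t}c_s^2\,\mathbb 1\{|k_s^j|\ge\ell_j\}.$$

By (16), $\mathbb E\langle e,Z_t^{j+1}\rangle^2\le\lambda_{j+1}\delta_j$. Also $\mathbb E\langle e,Z_t^1\rangle^2\le\lambda_1$. Since $\sum_j\sqrt{\lambda_{j+1}\delta_j}<\infty$, the lemma follows from (18) and the triangle inequality in $L^2$. ∎

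We now pass to arbitrary centered distributions, which need not be symmetric.

**Lemma 4.** *Let $\phi_0,\phi_1,\dots$ be i.i.d. with $\mathbb E\phi_t=0$ and $\|\phi_t\|\le1$. There are weights $\theta_t=\theta_t(\phi_0,\dots,\phi_t)\in[1/2,3/2]$ such that, for all $t$ and all unit vectors $e$,*

$$\mathbb E[\theta_t\mid\phi_0,\dots,\phi_{t-1}]=1,\qquad \mathbb E\Big\langle e,\ \sum_{s<t}\theta_s\phi_s\Big\rangle^2\le C.$$

*Proof.* At each time $t$, draw two independent samples $\phi_t^+,\phi_t^-$ and an independent uniform sign $\chi_t$. Realize the given sequence as $\phi_t=\phi_t^{\chi_t}$, and put $\phi_t'=\phi_t^{-\chi_t}$. Let $\mathcal H_t$ be generated by all variables drawn before time $t$. Then $\phi_t$, $\phi_t'$, $\chi_t$ and $\mathcal H_t$ are independent.

Run the rule of Lemma 3 separately on the two sequences $\phi^+$ and $\phi^-$, with inputs $g^+$ and $g^-$ constructed below. Its output $h_t^\pm$ is determined by $\mathcal H_t$ and $\phi_t^\pm$. Define

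$$\rho_t=1-4\,\mathbb E[h_t^{\chi_t}\mid\mathcal H_t]\in[3/4,5/4],\qquad \vartheta_t=\rho_t+4h_t^{\chi_t}\in[1/2,3/2].$$

Given $\mathcal H_t,\phi_t^+,\phi_t^-,\chi_t$, draw $g_t^\pm$ as follows. Its modulus is that of a fresh standard Gaussian. Its sign is independent of the modulus, and is biased so that $g_t^\pm$ has conditional mean

$$\pm\chi_t\,\big(\rho_t/2+h_t^\pm\big).$$

This is possible because $|\rho_t/2+h_t^\pm|\le11/16<\sqrt{2/\pi}$.

Averaging over $\chi_t$ removes the bias of the sign. Hence, conditionally on the entire sequences $\phi^+$ and $\phi^-$, each of $g^+$ and $g^-$ is an i.i.d. standard Gaussian sequence. Let

$$X_t=2(g_t^++h_t^+)\phi_t^++2(g_t^-+h_t^-)\phi_t^-.$$

Applying Lemma 3 to each of the two sequences gives

$$\mathbb E\Big\langle e,\ \sum_{s<t}X_s\Big\rangle^2\le C.\tag{19}$$

The conditional mean of $2(g_t^\pm+h_t^\pm)$ equals $\vartheta_t$ if $\chi_t=\pm1$, and equals $-\rho_t$ otherwise. Thus

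$$\mathbb E[X_t\mid\mathcal H_t,\phi_t,\phi_t',\chi_t]=\vartheta_t\phi_t-\rho_t\phi_t'.$$

Define $\theta_t=\mathbb E[\vartheta_t\mid\phi_0,\dots,\phi_t]$. The vector $\phi_t'$ is centered and independent of $(\mathcal H_t,\phi_t)$. Also, the later samples are independent of everything drawn up to time $t$. Therefore

$$\mathbb E[X_t\mid\phi_0,\phi_1,\dots]=\theta_t\phi_t.$$

The variance bound follows from (19) and Jensen's inequality. The identity for the conditional mean follows from $\mathbb E[\vartheta_t\mid\mathcal H_t]=1$. ∎

### B.4 Proof of the Upper Bound in Theorem 1

Taking all step sizes equal to zero gives $Y_T\le R^2$. By Proposition 2, it therefore suffices to find a weighting with

$$V+(T/\kappa)W\le CD\sigma^2.\tag{20}$$

*Case 1: $\bar n\le d$.* Here $D=\bar n$. If $n\le T/\kappa$, use (6) with the actual number of components. (With a single component there is no noise.) Otherwise use $\theta_t=1$. Section B.2 gives (20) in both situations.

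In the remaining cases $\bar n>d$. Put $K=2\sigma(\bar n/d)^{1/p}$, so that $dK^2=4D\sigma^2$. Write $g^*=\nabla f(w_*;\xi)$. For $p<\infty$,

$$\mathbb E\big[\|g^*\|^2\,\mathbb 1\{\|g^*\|>K\}\big]\le\sigma^pK^{2-p}\le dK^2/\bar n.\tag{21}$$

For $p=\infty$ the left side is zero, so the final bound holds as well.

*Case 2: $d<n\le T/\kappa$.* With $G_i=\nabla f_i(w_*)$, let

$$\Gamma=K^2I+\sum_{i:\,\|G_i\|>K}G_iG_i^{\mathsf T}.$$

For every $i$ we have $\Gamma\succeq G_iG_i^{\mathsf T}$, and hence $\|\Gamma^{-1/2}G_i\|\le1$. Apply Lemma 4 to $\phi_t=\Gamma^{-1/2}g_t^*$, and take $\nu_t=0$. Summing over an eigenbasis of $\Gamma$ gives $V\le C\operatorname{tr}\Gamma$. By (21), $\operatorname{tr}\Gamma\le2dK^2$. This proves (20).

*Case 3: $d<T/\kappa<n$.* Call a sample *small* if $\|g^*\|\le K$. This has probability at least $3/4$, because $K\ge2\sigma$. Let $\bar g$ be the mean of $g^*$ conditional on being small. From $\mathbb Eg^*=0$, the Cauchy–Schwarz inequality and (21), we get

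$$\|\bar g\|^2\le dK^2/\bar n.$$

Apply Lemma 4 along the subsequence of small samples, to the centered vectors $(g_t^*-\bar g)/(2K)$. Give every other sample the weight 1. Set

$$\nu_t=\begin{cases}\theta_t\bar g&\text{if }\xi_t\text{ is small},\\ g_t^*&\text{otherwise.}\end{cases}$$

Given the past and given that $\xi_t$ is small, the weight $\theta_t$ has mean 1. Hence $\nu_t$ has conditional mean $\mathbb Eg^*=0$ given the past. By (21), $\mathbb E\|\nu_t\|^2\le4dK^2/\bar n$.

The vector $U_t$ is the sum of $\theta_s(g_s^*-\bar g)$ over the small samples before time $t$. Given the positions of these samples, their values are i.i.d. So Lemma 4 gives $\mathbb E\|U_t\|^2\le CdK^2$. Since $\bar n=T/\kappa$, this proves (20) and completes the proof of Theorem 1. ∎

## C Related Work

**On predetermined step sizes:** Grimmer and Shen [17] give the exact worst case of SGD for bounded, predetermined schedules on smooth convex problems. For deterministic gradient descent, long steps improve the dependence on $\kappa$ [18], and limits on acceleration by predetermined schedules are studied in [19]. Proposition 1(a) shows that, with just two convex components, long steps cannot improve the exponent $T/\kappa$, even if both the steps and the order are chosen freely.

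**On the lower bound:** The use of a non-quadratic objective to turn fluctuations into a systematic drift appears in lower bounds for shuffling [20, 5]. Those proofs distinguish between ranges of a constant step size. Here the barrier of Lemma 1 and the counting argument of Lemma 2 handle all step size sequences at once.

**On the upper bound:** Section B.1 is a perturbed-iterate argument of the kind used in [8, 21]. Balancing gradient noise to speed up SGD is the idea behind [9], where it is done by reordering the data. Correcting weights for uneven participation, as (6) does, is familiar in federated learning [25].

**On vector balancing:** The linear filter in Lemma 3 has the drift of the self-balancing walk [22], and (17) is the classical energy inequality for the LMS filter [23]. Kulkarni, Reis and Rothvoss [24] obtain constant sub-Gaussian partial sums online by choosing signs. Signs are unavailable when the weights are step sizes. Lemma 4 keeps the weights positive by using the cascade of clipped filters and the coupling with a second sample.
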